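# A long-step trust region and affine scaling method that converges without nondegeneracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coleman and Li analyzed a monotone trust region and affine scaling method for nonconvex minimization with linear inequality constraints. Their global theorems assume that the active constraint normals are linearly independent throughout the level set. Their quadratic rate also assumes strict complementarity. We remove both assumptions for a modified method that keeps their scaling and solves no subproblem with linear inequality constraints. Its steps may cover any fixed fraction θ < 1 of the distance to the boundary.

Assume a strictly feasible starting point, a compact level set, a Lipschitz gradient and bounded model Hessians. We prove that every limit point is a Kuhn–Tucker point. With exact, Lipschitz Hessians, every limit point also satisfies the weak second order necessary condition, and convergence is Q-quadratic if one limit point satisfies the standard second order sufficiency condition. The main tool is a theorem on long scaled steps in a polyhedral cone. It also shows that long-step affine scaling with the Coleman–Li scaling solves degenerate linear programs with a compact level set for every θ < 1. The corresponding statement for Dikin's scaling is false.

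**Key words.** trust region – interior point method – affine scaling – degeneracy – long steps

## 1. Introduction

An affine scaling method replaces the constraints of a problem by an ellipsoidal norm at the current interior point. It needs no barrier parameter, and it lowers the objective function itself at every step. Its weak point is degeneracy. Where many constraints meet, the multiplier estimate need not have a limit, and the iterates can be drawn into a corner that is not a solution.

We study the problem

$$
\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad Ax\ge b, \tag{1}
$$

where $A$ has rows $a_1^T,\dots,a_m^T$. The feasible region is $\mathcal F$, and a point $x_0$ with $Ax_0>b$ is given. Put $D(x)=\operatorname{diag}(Ax-b)$.

The method TRAM of Coleman and Li [7] uses the scaling $D^{-1/2}$ in place of Dikin's $D^{-1}$ [9]. Under compactness and linear independence of the active normals on the level set, they prove that all limit points are Kuhn–Tucker points and that some limit point satisfies the weak second order necessary condition. Second order sufficiency and strict complementarity then give quadratic convergence. They ask whether strict complementarity can be dropped, as it can for simple bounds [13].

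For linear programs, degeneracy restricts the length of Dikin's steps. The method converges if it moves at most $2/3$ of the way to the boundary [27], and it can fail with the fraction $0.999$ [16]. Saigal [20] treats the scalings $D^{-r}$ with $r>1/2$ under step restrictions that depend on $r$. The Coleman–Li scaling is the excluded endpoint. It also underlies the Physarum dynamics, whose discretization is analyzed in [23] for small, data-dependent steps.

Degenerate convex quadratic programs are covered in [17]. For more general objectives, the Kuhn–Tucker results in [6, 18, 26] rely on nondegeneracy or related regularity assumptions; see also [12]. Two other classes of methods avoid linear independence. Projection methods [15] solve inequality constrained subproblems, and barrier methods [11, 24] decrease an auxiliary function.

We show that the Coleman–Li scaling needs neither nondegeneracy nor a threshold on the step fraction. For a compact level set and any $\theta\in(0,1)$, we obtain the following results with no rank condition on $A$.

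- If the gradient is Lipschitz and the model Hessians are bounded, every limit point of the method in §2 is a Kuhn–Tucker point. With exact, Lipschitz Hessians, every limit point also satisfies the weak second order necessary condition (Theorem 1).
- Under the same assumptions, the damped trust region iteration alone, with no safeguard, converges to a Kuhn–Tucker point when $f$ is definable, for example semialgebraic or real analytic (Theorem 2). The long-step scaled gradient method solves linear programs (Corollary 1).
- With exact, Lipschitz Hessians, second order sufficiency at a limit point gives Q-quadratic convergence without strict complementarity (Theorem 3).

To our knowledge, these are the first results of this kind for long-step monotone affine scaling with a nonconvex objective on an arbitrary polyhedron with interior. They concern a modification of TRAM, because the decrease conditions of [7] do not suffice under degeneracy (§2). We also assume Lipschitz derivatives, whereas the global theorems of [7] assume only continuous ones.

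The method is defined in §2. Global convergence is proved in §3 and local convergence in §4. Open questions are listed in §5.

## 2. The proposed method

Write $r(x)=Ax-b$, $D_k=D(x_k)$, $f_k=f(x_k)$ and $\nabla f_k=\nabla f(x_k)$. The vector of ones is $\mathbf 1$, the componentwise product is $\circ$, and $\|\cdot\|$ is the Euclidean norm. The trust region norm of [7] is

$$
\|d\|_k^2=d^TM_kd,\qquad M_k=I+A^TD_k^{-1}A .
$$

Define the scaled gradient, the multiplier estimate and the complementarity measure by

$$
g_k=-M_k^{-1}\nabla f_k,\qquad \lambda_k=-D_k^{-1}Ag_k,\qquad \sigma_k=\|g_k\|_k .
$$

Then $g_k=A^T\lambda_k-\nabla f_k$, and $\lambda_k$ attains the minimum in

$$
\sigma_k^2=\min_\lambda\ \big\{\|\nabla f_k-A^T\lambda\|^2+\lambda^TD_k\lambda\big\}. \tag{2}
$$

TRAM obtains dual feasibility from a perturbed scaling that releases one constraint. This can fail at a degenerate point. Minimize $x_2-x_1$ subject to $x_1\ge0$ (listed twice), $x_2\ge0$ and $x_1\le1$. At $x=(t,3t)$ with $t\downarrow0$, the multiplier estimate tends to $(-\frac12,-\frac12,1,0)$. The augmented quadratic model of [7] is at least $-(2+o(1))t$ with the ordinary scaling, and at least $-(\frac52+o(1))t$ with the perturbed one. The step $-x/2$ lowers $f$ by $t$ and the augmented model by $(\frac12+o(1))t$. For small $t$ it therefore satisfies all three decrease conditions of [7] with constants $1/5$. Repeating it leads to the origin, which is not a Kuhn–Tucker point.

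We discard the perturbed scaling and use the form of the step itself. Let

$$
\psi_k(d)=\nabla f_k^Td+\tfrac12d^TB_kd .
$$

In the *first order version*, $B_k$ is any symmetric matrix and $\eta_k=0$. In the *second order version*,

$$
B_k=\nabla^2f(x_k),\qquad \eta_k=\max\Big\{0,\ -\min_{d\ne0}\frac{d^TB_kd}{\|d\|_k^2}\Big\}.
$$

Fix any $\theta\in(0,1)$ and $\bar\alpha>0$, and set

$$
(\omega_k,\kappa_k)=\begin{cases}(\sigma_k,\ 1/\bar\alpha)&\text{if }\sigma_k\ge\eta_k^3,\\ (\eta_k,\ 0)&\text{otherwise.}\end{cases}
$$

If $\omega_k=0$, then $\nabla f_k=0$ and $\eta_k=0$, and the method stops. We assume that this does not occur.

The trust region subproblem is

$$
\min_d\ \psi_k(d)+\tfrac12\kappa_k\|d\|_k^2\quad\text{subject to}\quad\|d\|_k\le\Delta. \tag{3}
$$

Thus a scalar weight replaces the weights $|\lambda_k|$ of [7]. The radius will be proportional to $\omega_k$, as in [8]. For a solution $p$ of (3) there is $\nu\ge\kappa_k$ such that [19]

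$$
(B_k+\nu M_k)p=-\nabla f_k,\qquad B_k+\nu M_k\succeq0,\qquad(\nu-\kappa_k)(\Delta-\|p\|_k)=0. \tag{4}
$$

In both cases of the definition of $\omega_k$ we have $\nu>0$. The damped step $s$ is given by

$$
\lambda'=-\nu D_k^{-1}Ap,\qquad \alpha=\min\Big\{\frac1\nu,\ \bar\alpha,\ \frac{\theta}{\max_i\lambda'_i}\Big\},\qquad s=\alpha\nu p. \tag{5}
$$

The last term in the minimum is omitted if $\lambda'\le0$. When that term attains the minimum, the step covers the fraction $\theta$ of the distance to the boundary. If $B_k=0$, the step is a multiple of $g_k$.

The global analysis uses only two properties of the accepted step $s_k$. In them, $\alpha_-$, $\alpha_+$ and $\chi$ are positive constants independent of $k$.

**(A.1)** There are $\alpha_k\in[\alpha_-,\alpha_+]$ and $\lambda_k'\in\mathbb R^m$ such that $As_k=-\alpha_kD_k\lambda_k'$, $\ \alpha_k\lambda_k'\le\theta\mathbf 1$, and
$$\|\nabla f_k-A^T\lambda'_k\|+\|D_k^{1/2}\lambda_k'\|+\|s_k\|_k\le\chi\omega_k .$$

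**(A.2)** $\ f_k-f(x_k+s_k)\ge\chi^{-1}\max\{\omega_k^5,\ \sigma_k\|s_k\|_k\}$.

Two devices complete the method. The first is a small move towards $x_0$, called a *lift*. It is made only when a slack is exponentially small compared with $\omega_k$.

The second is a Newton step on an estimated face, based on the identification idea of [10]. It solves

$$
\min_d\ \psi_k(d)\quad\text{subject to}\quad a_i^T(x_k+d)=b_i\ \text{ for all } i \text{ with } r_i(x_k)\le\sigma_k^{1/2}. \tag{6}
$$

This step ignores the signs of the multipliers. We therefore allow it only when a nonnegative estimate $u_k$ has a small residual. Define

$$
\begin{aligned}
\pi_k&=\|\nabla f_k-A^Tu_k\|+\|D_ku_k\|,\\
u_{k+1}&=\max\Big\{0,\ u_k-\frac{A(A^Tu_k-\nabla f_k)+D_ku_k}{\|A\|_F^2+\|D_k\|}\Big\}.
\end{aligned}\tag{7}
$$

> **LTRAM.** Choose $\mu,\theta\in(0,1)$ and $\bar\alpha>0$. Set $u_0=0$ and $j_0=0$.
>
> **Step 1.** Compute $\nabla f_k$, $B_k$, $\sigma_k$, $\omega_k$, $\pi_k$ and $u_{k+1}$.
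>
> **Step 2 (Newton step).** If $\pi_k\le1/(1+j_k)$ and (6) has a unique solution $p_k^N$, let $\hat x=x_k+\max\{\theta,1-\sigma_k^2\}\,p_k^N$. If moreover $r(\hat x)>0$ and $f(\hat x)\le f_k-\omega_k^3-\|\hat x-x_k\|^3$, set $x_{k+1}=\hat x$ and $j_{k+1}=j_k+1$, and end the iteration. In all other cases set $j_{k+1}=j_k$ and continue.
>
> **Step 3 (trust region step).** For $\Delta=\bar\alpha\omega_k,\ \bar\alpha\omega_k/2,\dots$, compute $s$ from (3)–(5) until $f(x_k+s)-f_k\le\mu\psi_k(s)$. Set $s_k=s$ and $x'=x_k+s_k$.
>
> **Step 4 (lift).** Let $x''=x'+\omega_k^6(x_0-x')$. If $\omega_k<1$, $\ \min_ir_i(x')<\exp(-\omega_k^{-1/2})$ and $f(x'')\le\frac12(f_k+f(x'))$, set $x_{k+1}=x''$. Otherwise set $x_{k+1}=x'$.

**Fig. 1.** A long-step trust region and affine scaling method

The *basic iteration* omits Steps 2 and 4 and sets $x_{k+1}=x_k+s_k$.

## 3. Global convergence

We make the following assumption.

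**(A.0)** The level set $\mathcal L=\{x\in\mathcal F:f(x)\le f(x_0)\}$ is compact, $\nabla f$ is Lipschitz on bounded subsets of $\mathcal F$, and $\{B_k\}$ is bounded. In the second order version, $\nabla^2f$ is also Lipschitz on bounded subsets of $\mathcal F$.

From now on $\chi$ denotes a positive constant whose value may change from line to line. We first recall the bound of Stewart [22] and Todd [25].

**Lemma 1.** *Let $P$ be the orthogonal projector onto a subspace $\mathcal V\subset\mathbb R^m$. There is $\chi$ such that $\|\lambda\|\le\chi\|P\lambda\|$ whenever $z\circ\lambda\in\mathcal V$ for some $z>0$.*

*Proof.* Let the columns of $U$ be an orthonormal basis of $\mathcal V$, and let $W=\operatorname{diag}(z)^{-1}$. Then $\lambda=WU(U^TWU)^{-1}U^T\lambda$. By [22, 25], the matrices $WU(U^TWU)^{-1}$ are bounded over all positive diagonal $W$. □

In particular, $\|\lambda\|\le\chi\|A^T\lambda\|$ whenever $D_k\lambda\in\operatorname{range}(A)$. Since $\|g_k\|\le\sigma_k\le\|\nabla f_k\|$, the sequence $\{\lambda_k\}$ is bounded.

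**Lemma 2.** *Under (A.0), Step 3 ends after a uniformly bounded number of trials, and $s_k$ satisfies (A.1) and (A.2).*

*Proof.* The numbers $\sigma_k$ and $\eta_k$ are bounded, and $\sigma_k\le\chi\omega_k$. Consider a trial with $\Delta=t\omega_k$ and $t\le\bar\alpha$. Multiplying the first equation of (4) by $p^T$ shows that

$$
\nu\le\kappa_k+\|B_k\|+\sigma_k/\Delta .
$$

Hence $\nu\Delta\le\chi\omega_k$. By (4) and (5),

$$
A^T\lambda'-\nabla f_k=(B_k+\nu I)p,\qquad\|D_k^{1/2}\lambda'\|\le\nu\Delta .
$$

This gives the norm bound in (A.1), and Lemma 1 shows that $\lambda'$ is bounded. Put $\beta=\alpha\nu\le1$ and let $q$ be the objective of (3). Since $\nabla f_k^Tp\le0$, we have $\psi_k(s)\le q(s)\le\beta^2q(p)$.

Suppose that $\sigma_k\ge\eta_k^3$. Then $\nu\ge1/\bar\alpha$, so $\beta$ is bounded away from zero. Comparing $p$ with multiples of $g_k$ gives $\psi_k(s)\le-\sigma_k\Delta/\chi$. The model error is at most $\chi\Delta^2=\chi t\sigma_k\Delta$, so the trial is accepted once $t$ is below a fixed constant.

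Suppose that $\sigma_k<\eta_k^3$. Then $\nu\ge\eta_k>0$, so $\|p\|_k=\Delta$ and $\psi_k(s)\le-\frac12\eta_k\|s\|_k^2$. The model error is at most $\chi\|s\|^3\le\chi t\eta_k\|s\|_k^2$. Again the trial is accepted once $t$ is below a fixed constant.

In both cases the accepted $t$ is bounded away from zero. Hence $\nu$ is bounded and $\alpha$ is bounded away from zero, which completes (A.1).

In the first case the decrease of $f$ is at least $\sigma_k\Delta/\chi$, which gives (A.2). In the second case $\|s\|_k=\alpha\nu\Delta\ge\eta_k^2/\chi$. The decrease is then at least $\eta_k^3\|s\|_k/\chi$, and (A.2) follows again. □

Near a limit point, the slacks of the active constraints move in a cone, and the cost they see is almost linear. We now study this motion on its own.

Let $\mathcal V\subset\mathbb R^m$ be a subspace containing a positive vector, let $P$ be its orthogonal projector, and let $c\in\mathbb R^m$. Define the *value* of a nonzero $z\ge0$ and the *depth* of $z>0$ by

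$$
v(z)=\frac{c^Tz}{\mathbf 1^Tz},\qquad \operatorname{dep}(z)=1+\log\frac{\max_iz_i}{\min_iz_i}.
$$

Let $v_{\min}$ be the least value of a nonzero nonnegative vector in $\mathcal V$. A vector $d\in\mathcal V$ is *improving* if $d\ge0$ and $c^Td<0$.

An *$(\epsilon,\Theta)$-path* for $(\mathcal V,c)$ is a finite sequence of positive vectors $z_k\in\mathcal V$ such that

$$
z_{k+1}=z_k\circ(\mathbf 1-\alpha_k\lambda_k),\quad 0<\alpha_k\le\Theta,\quad z_{k+1}\ge z_k/\Theta,\quad\|P(\lambda_k-c)\|\le\epsilon. \tag{8}
$$

In this definition and in Lemma 3, $\alpha_k$ and $\lambda_k$ are any scalars and vectors satisfying (8). The *time* of $z_k$ is $\sum_{i<k}\alpha_i$, and the *duration* of the path is the time of its last point. The point at a given time is the last point whose time does not exceed it.

Since $z_k\circ\lambda_k\in\mathcal V$, Lemma 1 shows that for $\epsilon\le1$

$$
\|\lambda_k\|\le\chi,\qquad|\log(z_{k+1})_i-\log(z_k)_i|\le\chi\alpha_k. \tag{9}
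$$

With $\ell_k=\lambda_k^Tz_k/\mathbf 1^Tz_k$ we also have

$$
\mathbf 1^Tz_{k+1}=(1-\alpha_k\ell_k)\,\mathbf 1^Tz_k,\qquad|\ell_k-v(z_k)|\le\epsilon. \tag{10}
$$

The next lemma is the main step of the paper. Three ideas in its proof come from other work: passing to a cross-section of a cone [4, 27], separating slacks into layers [28], and taking logarithmic limits [2]. The feature special to the scaling $D^{-1/2}$ is identity (11), which says that normalizing a path gives a path of the same form.

**Lemma 3.** *For all $\mathcal V$, $c$, $\Theta\ge1$ and $\delta>0$ there are $\epsilon,K>0$ with the following property. Every $(\epsilon,\Theta)$-path of duration at least $K\operatorname{dep}(z_0)$ ends at a point of value at most $v_{\min}+\delta$.*

*Proof.* We use induction on $m$. For $m=1$ the value is constant.

Let $m>1$ and suppose that the assertion fails. Then there is a sequence of paths with $\epsilon\to0$, with duration$/\operatorname{dep}(z_0)\to\infty$, and with final values above $v_{\min}+\delta$. All limits below refer to this sequence, and we pass to subsequences as needed. Terms $o(1)$ are uniform over the part of the path under consideration.

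*Part 1: reduction to paths of almost constant value.* Put

$$
y_k=\frac{z_k}{\mathbf 1^Tz_k},\qquad \alpha_k'=\frac{\alpha_k}{1-\alpha_k\ell_k},\qquad Q_k=\sum_i(y_k)_i\big((\lambda_k)_i-\ell_k\big)^2 .
$$

By (8)–(10), $1-\alpha_k\ell_k\in[1/\Theta,\chi]$, and

$$
y_{k+1}=y_k\circ\big(\mathbf 1-\alpha_k'(\lambda_k-\ell_k\mathbf 1)\big). \tag{11}
$$

The vector $y_{k+1}-y_k$ lies in $\mathcal V$ and has norm at most $\alpha_k'\sqrt{Q_k}$. Its inner product with $\lambda_k$ is $-\alpha_k'Q_k$. Hence

$$
v(z_{k+1})-v(z_k)\le-\alpha_k'\big(Q_k-\epsilon\sqrt{Q_k}\big). \tag{12}
$$

For an index set $Z$, let $\mathcal V^Z=\{d\in\mathcal V:d_i=0\text{ for }i\notin Z\}$. Call $\bar v$ *critical* if $c-\bar v\mathbf 1$ is orthogonal to some $\mathcal V^Z$ that contains a nonzero nonnegative vector. Each $Z$ gives at most one critical number, so their number $N$ is finite.

Suppose that at chosen points of the paths $Q_k\to0$, $v(z_k)\to\bar v$, $y_k\to y$ and $\lambda_k\to\lambda$. Then $\lambda_i=\bar v$ on the support of $y$, and $P(\lambda-c)=0$. So $\bar v$ is critical.

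It follows from (12) that, far enough along the sequence, the value falls at a fixed rate per unit time while it lies in a given compact set of noncritical numbers. Also by (12), one step raises the value by at most $o(1)$. This has two consequences.

(a) The value rises by at most $o(1)$ between any two points of a path. Otherwise it would cross an interval of noncritical numbers upwards.

(b) On a segment whose duration tends to infinity, the value comes within $o(1)$ of a critical number.

Choose times $t_0<\dots<t_{2N+1}$ in geometric progression from $\operatorname{dep}(z_0)$ to the duration, so that $t_{j+1}/t_j\to\infty$. By (a), the values at these times have limits $v^0\ge\dots\ge v^{2N+1}$. By (a) and (b), each interval $[v^{j+1},v^j]$ contains a critical number. Three consecutive ones among these $2N+1$ numbers coincide. Hence $v^j=v^{j+1}=\bar v$ for some $j$.

By (a), the value tends to $\bar v$ uniformly on $[t_j,t_{j+1}]$, and $\bar v\ge v_{\min}+\delta$. By (9), the depth at time $t_j$ is $O(t_j)$. Keep only this segment, and replace $z_k,\alpha_k,\lambda_k,c$ by $y_k,\ \alpha_k',\ \lambda_k-\ell_k\mathbf 1,\ c-\bar v\mathbf 1$. By (11), after enlarging $\Theta$ we have $(o(1),\Theta)$-paths with

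$$
\mathbf 1^Tz_k=1,\qquad c^Tz_k=o(1),\qquad\text{duration}/\operatorname{dep}(z_0)\to\infty, \tag{13}
$$

and $\mathcal V$ contains an improving vector. We derive a contradiction from this.

*Part 2: choice of a scale.* Let $M$ be one quarter of the ratio in (13). If the depth falls below $\frac12\operatorname{dep}(z_0)$ within time $M\operatorname{dep}(z_0)$, restart the path at that point. Repeat this with the same $M$. The process ends because depths are at least 1, and it discards at most half of the duration. We obtain paths of initial depth $H$ whose depth is at least $H/2$ up to time $MH$.

We claim that $H\to\infty$. Otherwise, by (9), all components stay bounded away from zero up to time $1+\Theta$. On this segment $Q_k$ is bounded away from zero: if not, a limit of $\lambda_k$ would be zero, and then $Pc=0$. By (12) the value falls by a fixed amount, contrary to (13).

Consider the functions $t\mapsto H^{-1}\log z_i$, where $z$ is the point at time $tH$. By (9) and the Arzelà–Ascoli theorem, they converge locally uniformly on $[0,\infty)$ to Lipschitz functions $\tau_i$. These satisfy

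$$
\max_i\tau_i(t)=0,\qquad\min_i\tau_i(t)\le-\tfrac12 .
$$

Thus $Z(t)=\{i:\tau_i(t)=0\}$ is a nonempty proper subset of the indices. For the rest of the proof, intervals refer to the scaled time $t$.

*Part 3: no $Z(t)$ supports an improving vector.* Fix $t$, let $Z=Z(t)$, and let $J$ be its complement. Let $\mathcal V_J=\{d_J:d\in\mathcal V\}$, and choose a linear map $R:\mathcal V_J\to\mathcal V$ with $(Rw)_J=w$.

On any compact interval on which $\min_Z\tau_i>\max_J\tau_i$, we have $\|(z_k)_J\|=o(\min_Z(z_k)_i)$. Define

$$
\tilde z_k=z_k-R(z_k)_J\in\mathcal V^Z .
$$

Then $(\tilde z_k)_i=(1+o(1))(z_k)_i$ for $i\in Z$, and

$$
\tilde z_k-\tilde z_{k+1}=\alpha_k\big(z_k\circ\lambda_k-R(z_k\circ\lambda_k)_J\big).
$$

Regard $\mathcal V^Z$ as a subspace of $\mathbb R^Z$. It contains a positive vector, and $\tilde z_k$ is an $(o(1),2\Theta)$-path for $(\mathcal V^Z,c_Z)$ with multipliers

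$$
\tilde\lambda_k=(\lambda_k)_Z+o(1). \tag{14}
$$

Apply this on $[t,t+h]$ for a small $h>0$. The path $\tilde z_k$ has initial depth $o(H)$ and duration $hH+O(1)$, and its values tend to zero by (13). By the induction hypothesis, the least value for $(\mathcal V^Z,c_Z)$ is nonnegative. So $\mathcal V^Z$ contains no improving vector.

*Part 4: the remaining components.* Choose $t'$ so that $Z=Z(t')$ is minimal under inclusion among the sets $Z(t)$, and use the notation of Part 3. By continuity and minimality, $Z(t)=Z$ on some interval $[t',t'')$. Take $t''\in(t',\infty]$ maximal. If $t''$ is finite, then $Z(t'')$ strictly contains $Z$.

For nonnegative $d\in\mathcal V^Z$, the inequality $\log(1-a)\le-a$ gives

$$
\sum_{i\in Z}d_i\log\frac{(z_{k+1})_i}{(z_k)_i}\le-\alpha_k\big(c^Td+o(1)\big).
$$

Sum this over a compact subinterval of $[t',t'')$ of positive length and divide by $H$. The left side tends to zero, so $c^Td\le0$. Part 3 then gives $c^Td=0$. Since $\mathcal V^Z$ contains a vector $d^Z$ that is positive on $Z$, it follows that $c\perp\mathcal V^Z$.

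Hence there is $\hat c$ with $c^Td=\hat c^Td_J$ for all $d\in\mathcal V$. In particular, $(\mathcal V_J,\hat c)$ has an improving vector.

On compact subintervals of $[t',t'')$, Lemma 1 applied to $\mathcal V^Z$ gives $\tilde\lambda_k=o(1)$. By (14), $(\lambda_k)_Z=o(1)$. For $w\in\mathcal V_J$ we obtain

$$
(\lambda_k)_J^Tw=\lambda_k^TRw+o(\|w\|)=\hat c^Tw+o(\|w\|).
$$

Thus $(z_k)_J$ is an $(o(1),\Theta)$-path for $(\mathcal V_J,\hat c)$ on these subintervals. Let $\hat v_k$ be its value, and put

$$
\tau_J=\max_{i\in J}\tau_i=\lim H^{-1}\log\mathbf 1^Tz_J .
$$

Suppose that $t''=\infty$. The depth of $z_J$ at $t'$ is $O(H)$. By the induction hypothesis, $\hat v_k$ is below a fixed negative number after a fixed scaled time. By (10), $\tau_J$ then grows at least linearly. This contradicts $\tau_J\le0$.

Suppose that $t''<\infty$, and let $Y=Z(t'')\setminus Z$. Choose $t^-\in[t',t'')$ so that, on $[t^-,t'']$, the maximum defining $\tau_J$ is attained only in $Y$. Fix $t^+\in(t^-,t'')$. Every limit $w$ of normalized vectors $(z_k)_J$ taken from $[t^-,t^+]$ is a nonnegative vector of $\mathcal V_J$ supported in $Y$.

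If $\hat c^Tw<0$, then adding a large multiple of $d^Z$ to $Rw$ gives an improving vector supported in $Z(t'')$. Part 3 excludes this. Hence $\hat v_k\ge-o(1)$ on $[t^-,t^+]$, and (10) gives

$$
\tau_J(t^+)\le\tau_J(t^-)<0 .
$$

Letting $t^+\uparrow t''$ contradicts $\tau_J(t'')=0$. □

We return to problem (1). For strictly feasible $x$, put

$$
h(x)=1+\max\{0,-\log\min_ir_i(x)\}.
$$

Lemma 3 limits the number of iterations spent near a point that is not a Kuhn–Tucker point.

**Lemma 4.** *Assume (A.0), and let $\{x_k\}$ be generated by LTRAM or by the basic iteration. Then $\omega_k$, $\sigma_k$, $\eta_k$ and $\|x_{k+1}-x_k\|$ tend to zero.*

*Suppose that a limit point $\bar x$ is not a Kuhn–Tucker point. Then there are a closed ball $U$ centered at $\bar x$ and a constant $K$ such that, for all large $k$:*

*(a) no Newton step is taken from $x_k\in U$;*

*(b) if $x_k,\dots,x_l\in U$ and iterations $k,\dots,l-1$ make no lift, then $l-k\le Kh(x_k)$.*

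*Proof.* The decreases $f_k-f_{k+1}$ are summable. The first assertion follows from (A.1), (A.2) and the tests in Steps 2 and 4.

Let $\mathcal I$ be the active set at $\bar x$. By (2) and the boundedness of $\{\lambda_k\}$, there is $c$ with $\nabla f(\bar x)=A_{\mathcal I}^Tc$. In particular $\mathcal I\ne\emptyset$.

The cone generated by $\{a_i:i\in\mathcal I\}$ is closed and does not contain $\nabla f(\bar x)$. Hence $\pi_k$ is bounded away from zero when $x_k$ is near $\bar x$. If $j_k\to\infty$, the first test in Step 2 eventually fails at such points. Otherwise there are only finitely many Newton steps. This proves (a).

Let $\mathcal V=\operatorname{range}(A_{\mathcal I})$. It contains the positive vectors $z_k=r_{\mathcal I}(x_k)=A_{\mathcal I}(x_k-\bar x)$. By Farkas' lemma, $v_{\min}<0$ for $(\mathcal V,c)$.

Apply Lemma 3 with $\Theta=\max\{\alpha_+,1/(1-\theta)\}$ and $\delta=|v_{\min}|/2$. This gives constants $\epsilon$ and $K_1$, and we may assume $\epsilon\le\min\{1,|v_{\min}|/4\}$.

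Take $U$ so small that the slacks in $\mathcal I$ are at most 1 on $U$ and the other slacks are bounded away from zero. By (A.1), the components of $\lambda_k'$ outside $\mathcal I$ are $O(\omega_k)$ when $x_k\in U$. Therefore

$$
\|A_{\mathcal I}^T((\lambda_k')_{\mathcal I}-c)\|\le\chi\omega_k+\|\nabla f_k-\nabla f(\bar x)\| .
$$

For small $U$ and large $k$, the vectors $z_k,\dots,z_l$ in (b) thus form an $(\epsilon,\Theta)$-path. Its initial depth is at most $h(x_k)$.

After time $K_1h(x_k)$, all values on this path are at most $v_{\min}/2$. By (10), $\log\mathbf 1^Tz$ then grows at a fixed positive rate. When this growth begins, $\log\mathbf 1^Tz\ge-\chi h(x_k)$ by (9), and it never exceeds $\log m$. The duration is therefore at most $\chi h(x_k)$. Each step takes time at least $\alpha_-$, which proves (b). □

**Theorem 1.** *Assume (A.0), and let $\{x_k\}$ be generated by LTRAM with any $\theta\in(0,1)$ and $\bar\alpha>0$. Let $\bar x$ be any limit point. Then:*

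*(a) $\bar x$ is a Kuhn–Tucker point of (1);*

*(b) in the second order version, $d^T\nabla^2f(\bar x)d\ge0$ for every $d$ that is orthogonal to the normals of all constraints active at $\bar x$.*

*Proof.* (a) Suppose not, and take $U$ and $K$ from Lemma 4. All iteration indices below are large.

A lift changes $f$ by $O(\omega_k^6)$, while Step 3 lowers it by at least $\omega_k^5/\chi$. So the function value test in Step 4 is satisfied. After a lift, $r(x_{k+1})\ge\omega_k^6r(x_0)$. For $x_k\in U$ we therefore have

$$
h(x_{k+1})\le\begin{cases}\chi+6\log(1/\omega_k)&\text{after a lift,}\\ 1+\omega_k^{-1/2}&\text{in all cases.}\end{cases} \tag{15}
$$

We claim that

$$
x_k,\dots,x_l\in U\quad\Longrightarrow\quad l-k\le\chi\omega_k^{-1/2}. \tag{16}
$$

Split the iterations $k+1,\dots,l-1$ into runs, each ending at a lift or at iteration $l-1$. By Lemma 4, a run that starts at iteration $j$ has length at most $Kh(x_j)+1$.

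Suppose that this run ends with a lift at iteration $i$. Each trust region step multiplies every slack by at least $1-\theta$. The slack test in Step 4 therefore gives

$$
\omega_i^{-1/2}\le h(x_j)+(i-j+1)\,|\log(1-\theta)|\le\chi h(x_j).
$$

Since $\chi+6\log(1/\omega_i)=o(\omega_i^{-1/2})$, (15) yields $h(x_{i+1})\le h(x_j)/2$. The lengths of the runs thus sum to at most $2(K+1)h(x_{k+1})$. Now (16) follows from (15).

Choose $k_0$ with $x_{k_0}\in U$. By (16), there is a first $l>k_0$ with $x_l\notin U$, and

$$
\omega_k\le\chi(l-k)^{-2}\qquad(k_0\le k<l).
$$

None of these iterations is a Newton step, so $\|x_{k+1}-x_k\|\le\chi\omega_k$ for each of them. Hence

$$
\|x_l-x_{k_0}\|\le\chi\sum_{i=1}^\infty\min\Big\{\sup_{k\ge k_0}\omega_k,\ i^{-2}\Big\}.
$$

The right side tends to zero as $k_0\to\infty$. Letting $x_{k_0}\to\bar x$ contradicts $x_l\notin U$.

(b) For such a $d$, the norms $\|d\|_k$ are bounded along a subsequence converging to $\bar x$. The result follows from $d^TB_kd\ge-\eta_k\|d\|_k^2$ and $\eta_k\to0$. □

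The lift was used only to exclude a slow drift among several limit points. The next theorem shows that it is unnecessary for a large class of functions. The convergence argument is the usual Kurdyka–Łojasiewicz one [1, 3], applied in square root coordinates as in [21].

**Theorem 2.** *Assume (A.0), and let $\{x_k\}$ be generated by the basic iteration with any $\theta\in(0,1)$ and $\bar\alpha>0$.*

*(a) If $\{x_k\}$ converges, its limit satisfies the conclusions of Theorem 1.*

*(b) If the restrictions of $f$ to the intersections of $\mathcal F$ with closed balls are definable in an o-minimal structure on the real field, then $\{x_k\}$ converges. This includes semialgebraic functions and functions real analytic near $\mathcal F$.*

*Proof.* (a) If the limit were not a Kuhn–Tucker point, Lemma 4(b) would hold for a fixed $k$ and every $l$, which is impossible. The proof of Theorem 1(b) applies unchanged.

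(b) Let $\xi(x)=(x,2\sqrt{r(x)})$, and let $\mathcal B$ be a closed ball containing $\mathcal L$ in its interior. Define $\Phi(\xi(x))=f(x)$ for $x\in\mathcal F\cap\mathcal B$, and $\Phi=+\infty$ elsewhere. This function is definable and lower semicontinuous.

Near $\xi_k=\xi(x_k)$ its domain is a smooth manifold, and $\|\xi'(x_k)d\|=\|d\|_k$. Hence $\operatorname{dist}(0,\partial\Phi(\xi_k))=\sigma_k\to0$ for the limiting subdifferential.

Let $\bar\xi$ be a limit point of $\{\xi_k\}$, and let $\bar f=\lim f_k$. We use the Kurdyka–Łojasiewicz inequality for definable lower semicontinuous functions [3, 5]. It provides a continuous concave function $\varphi$ on some interval $[0,\rho)$, with $\varphi(0)=0$ and $\varphi'>0$ on $(0,\rho)$, such that

$$
\varphi'(f_k-\bar f)\,\sigma_k\ge1
$$

whenever $k$ is large and $\xi_k$ is in a fixed neighborhood of $\bar\xi$.

For $a,a'>0$ we have $|\sqrt{a'}-\sqrt a|\le|a'-a|/\sqrt a$. Together with (A.2) and the concavity of $\varphi$, this gives for such $k$

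$$
\|\xi_{k+1}-\xi_k\|\le2\|s_k\|_k\le\chi\big(\varphi(f_k-\bar f)-\varphi(f_{k+1}-\bar f)\big).
$$

Start from an index for which $\|\xi_k-\bar\xi\|$ and $\varphi(f_k-\bar f)$ are small enough. Summation shows inductively that all later $\xi_k$ stay in the neighborhood and that the sequence has finite length. □

Theorems 1 and 2 use Step 3 only through (A.1) and (A.2). They therefore hold for any steps with these properties. For linear programs, no cap $\bar\alpha$ is needed.

**Corollary 1.** *Let $f$ be a nonconstant linear function with $\mathcal L$ compact, and let $0<\theta_-\le\theta_k\le\theta<1$. Let $x_{k+1}$ be obtained by moving from $x_k$ along $g_k$ by the fraction $\theta_k$ of the distance to the boundary. Then $\{x_k\}$ converges to an optimal solution.*

*Proof.* Here $\omega_k=\sigma_k$, $\lambda_k'=\lambda_k$ and $\alpha_k=\theta_k/\max_i(\lambda_k)_i$. The maximum is positive because $\mathcal L$ is compact. Since $\{\lambda_k\}$ is bounded, $\alpha_k$ is bounded away from zero.

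The decrease of $f$ is $\alpha_k\sigma_k^2=\sigma_k\|s_k\|_k$, so (A.2) holds and $\sigma_k\to0$. The proof of Theorem 2(b) needs nothing more, and gives $x_k\to\bar x$.

Let $\mathcal I$ be the active set at $\bar x$. By (2),

$$
0<f(x_0)-f(\bar x)=\sum_{i\in\mathcal I}(\lambda_k)_i\,r_i(x_0)+o(1).
$$

So $\max_i(\lambda_k)_i$ is bounded away from zero, and $\{\alpha_k\}$ is bounded. Thus (A.1) holds, and Theorem 2(a) applies. □

## 4. Local convergence

In this section we use the second order version of LTRAM. Let $x_*$ be a Kuhn–Tucker point with active set $\mathcal I$, and write $f_*=f(x_*)$, $\nabla f_*=\nabla f(x_*)$ and $H_*=\nabla^2f(x_*)$. The standard second order sufficiency condition is

$$
d^TH_*d>0\quad\text{whenever}\quad d\ne0,\quad A_{\mathcal I}d\ge0,\quad\nabla f_*^Td=0. \tag{17}
$$

It implies that $H_*$ is positive definite on the null space of $A_{\mathcal I}$. Put $e_k=\|x_k-x_*\|$.

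**Lemma 5.** *Assume (A.0) and (17). If $x_k$ is sufficiently close to $x_*$, then $e_k^2\le\chi(f_k-f_*)$ and (6) has a unique solution. The trial point $\hat x$ is strictly feasible, passes the decrease test in Step 2, and satisfies*

$$
\|\hat x-x_*\|\le\chi e_k^2,\qquad f(\hat x)-f_*\le\tfrac14(f_k-f_*).
$$

*Proof.* There is $\gamma>0$ such that $\nabla f_*^Tv+v^TH_*v\ge\gamma\|v\|^2$ for all small $v$ with $x_*+v\in\mathcal F$. Otherwise, since $\nabla f_*^Tv\ge0$, a limit of vectors $v/\|v\|$ would violate (17).

With $v=x_k-x_*$, Taylor expansion now gives

$$
\nabla f_*^Tv+e_k^2\le\chi(f_k-f_*),\qquad e_k^2\le\chi\nabla f_k^Tv. \tag{18}
$$

For $i\in\mathcal I$ we have $a_i^Tv=r_i(x_k)$, so $\|v\|_k^2\le\chi e_k$. Combining $\nabla f_k^Tv\le\sigma_k\|v\|_k$ with (18) bounds $\sigma_k$ from below.

For an upper bound, insert a Kuhn–Tucker multiplier $\lambda_*$ in (2) and use $\lambda_*^Tr(x_k)=\nabla f_*^Tv$. The two bounds are

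$$
e_k^3/\chi\le\sigma_k^2\le\chi(f_k-f_*),\qquad\text{and in particular}\qquad\sigma_k^2\le\chi e_k. \tag{19}
$$

Thus $\sigma_k^{1/2}$ tends to zero with $e_k$, but more slowly than $e_k$. The index set in (6) is therefore $\mathcal I$.

The matrices $B_k$ are uniformly positive definite on the null space of $A_{\mathcal I}$. Hence (6) has a unique solution, and

$$
d^TB_kd\ge-\chi\|A_{\mathcal I}d\|^2\ge-\chi e_k\|d\|_k^2\qquad\text{for all }d .
$$

So $\eta_k\le\chi e_k$, and (19) gives $\omega_k=\sigma_k$.

Let $w=x_k+p_k^N-x_*$. Then $A_{\mathcal I}w=0$, and so $\nabla f_*^Tw=0$. Optimality in (6) gives

$$
0=w^T(\nabla f_k+B_kp_k^N)=w^TB_kw+O(e_k^2\|w\|).
$$

Thus $w=O(e_k^2)$, and

$$
\hat x-x_*=\sigma_k^2v+(1-\sigma_k^2)w=O(e_k^2).
$$

The slacks of $\hat x$ in $\mathcal I$ equal $\sigma_k^2r_i(x_k)>0$, and its other slacks are positive by continuity. By (18),

$$
f(\hat x)-f_*=\sigma_k^2\nabla f_*^Tv+O(e_k^4)=o(f_k-f_*).
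$$

Finally, $\omega_k^3+\|\hat x-x_k\|^3=O((f_k-f_*)^{3/2})$, so the decrease test is passed. □

It remains to show that the test on $\pi_k$ eventually holds at every iteration. Let $\Lambda$ be the set of Kuhn–Tucker multipliers at $x_*$, and let $\delta_k=\operatorname{dist}(u_k,\Lambda)$.

**Lemma 6.** *Assume (A.0) and $x_k\to x_*$. There is $q\in(0,1)$ such that, for large $k$,*

$$
\delta_{k+1}\le q\delta_k+\chi e_k,\qquad\pi_k\le\chi(\delta_k+e_k).
$$

*Proof.* The set $\Lambda$ is bounded, because each $u\in\Lambda$ is nonnegative and satisfies

$$
\sum_{i\in\mathcal I}u_ir_i(x_0)=\nabla f_*^T(x_0-x_*).
$$

Let

$$
\phi(u)=\tfrac12\|\nabla f_*-A^Tu\|^2+\tfrac12u^TD(x_*)u .
$$

Its nonnegative zeros form $\Lambda$. Hoffman's error bound for linear systems [14] gives $\phi(u)\ge\gamma\operatorname{dist}(u,\Lambda)^2$ for all $u\ge0$ and some $\gamma>0$.

Let $T$ be the update (7) with $x_*$ in place of $x_k$. It is a projected gradient step for the convex function $\phi$. Its stepsize $\zeta$ does not exceed the reciprocal of the Lipschitz constant of $\nabla\phi$. Hence, for $\bar u\in\Lambda$,

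$$
\|T(u)-\bar u\|^2+2\zeta\phi(T(u))\le\|u-\bar u\|^2 .
$$

So $T$ contracts the distance to $\Lambda$ by the factor $(1+2\zeta\gamma)^{-1/2}$. Moreover,

$$
\|u_{k+1}-T(u_k)\|\le\chi e_k(1+\|u_k\|)\le\chi e_k(1+\delta_k).
$$

Since $e_k\to0$, the first inequality follows. The second follows by comparing $u_k$ with its nearest point in $\Lambda$. □

**Theorem 3.** *Assume (A.0), and let $\{x_k\}$ be generated by the second order version of LTRAM. If a limit point $x_*$ satisfies (17), then $x_k\to x_*$. For all large $k$, iteration $k$ is a Newton step and*

$$
\|x_{k+1}-x_*\|\le\chi\|x_k-x_*\|^2 .
$$

*Neither strict complementarity nor linear independence is required.*

*Proof.* By Theorem 1, $x_*$ is a Kuhn–Tucker point, and (17) makes it a strict local minimizer. All limit points have the same objective value, so $x_*$ is an isolated limit point. Since $\|x_{k+1}-x_k\|\to0$, the whole sequence converges to $x_*$ [19, Lemma 4.10].

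Lemma 6 gives $\delta_k\to0$ and $\pi_k\to0$. If $\{j_k\}$ were bounded, the test on $\pi_k$ would hold for all large $k$. Lemma 5 would then give infinitely many Newton steps, a contradiction. So $j_k\to\infty$.

The numbers $f_k-f_*$ decrease, and each late Newton step divides them by at least 4. Lemma 5 therefore gives $e_k\le\chi2^{-j_k}$.

Fix $\bar q$ with $\max\{q,\frac12\}<\bar q<1$. Since $j_{k+1}\le j_k+1$, Lemma 6 and induction give $\delta_k\le C\bar q^{\,j_k}$ for a sufficiently large constant $C$. Hence, for all large $k$,

$$
\pi_k\le\chi\bar q^{\,j_k}\le\frac1{1+j_k}.
$$

Lemma 5 completes the proof. □

## 5. Conclusion

Under the compactness and smoothness assumption (A.0), the Coleman–Li scaling supports a convergence theory that needs no nondegeneracy, for every fixed step fraction below one. All limit points of LTRAM are Kuhn–Tucker points. In the second order version they all satisfy the weak second order necessary condition, and the standard sufficiency condition alone gives Q-quadratic convergence. For definable objectives, the damped trust region steps reach a Kuhn–Tucker point with no additional device for dual feasibility.

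Several questions remain open. The constants in Lemma 3 come from a compactness argument, so we obtain no polynomial iteration bound. The proof does not cover trust region steps with $\theta_k\to1$, or exact solutions of the subproblem of [7] with its weights $|\lambda_k|$. We also have not determined whether Theorem 1 remains true without the lift. No numerical comparison with TRAM has been made.
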